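# Prim–Dijkstra Routing at the Square-Root Threshold: Strong Hardness and a Common Factor Below Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A rooted spanning tree of $n$ terminals in the Manhattan plane, without Steiner points, has length at least the MST length $M$ and radius at least the largest source distance $\Delta$. Zhu recently proved that meeting a length budget and a radius budget together is weakly NP-complete. We prove strong NP-completeness, with a gap whose exponent is best possible. For fixed $a>0$ and $0\le b<\min\{a,1/2\}$, it is NP-hard to distinguish instances having a tree of length $M$ and radius $\Delta$ from instances in which every tree of length at most $(1+n^{-a})M$ has radius above $n^b\Delta$. Known constructions achieve radius $O(n^{\min\{a,1/2\}})\Delta$ within this length. In the same model, we also improve Zhu's $(2,2)$ cost–radius guarantee to $(1.98,1.98)$, which is impossible in general metrics.

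## 1. Introduction

The minimum spanning trees of a point set share one length, but they can have very different radii. One may reach every sink promptly, while another winds through the whole layout first. A router that cares about delay must either choose well among them or buy extra wire.

Cong et al. studied this tradeoff in 1992 and asked for the complexity of the bounded-radius problem in the Manhattan plane [5]. The Prim–Dijkstra heuristic and its refinements then made the tradeoff a standard tool [1, 2]. In 2026, Zhu answered the question with a reduction from Partition [15]. The same paper gave a height partition whose balanced setting is within a factor of two in both length and radius.

That answer leaves room for optimism. Its hard instances depend on large numbers, so it allows a pseudopolynomial exact algorithm and a fully polynomial approximation scheme. We show that neither exists unless P = NP. The problem stays hard with small coordinates, even when one tree is optimal for both objectives and the algorithm may miss the radius by a polynomial factor.

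This paper makes three contributions, all for terminal-only trees in the Manhattan plane.

- **Strong NP-completeness.** The decision problem is NP-complete when the coordinates are at most $2n$ in absolute value and both budgets equal their trivial lower bounds. This settles the strong-hardness and pseudopolynomial questions left open in [15].
- **The approximation threshold.** With length factor $1+n^{-a}$, for fixed rational $a>0$, the best radius exponent attainable in polynomial time is exactly $\min\{a,1/2\}$, unless P = NP. In particular, the minimum radius of an MST is NP-hard to approximate within $n^{1/2-\delta}$ for every fixed $\delta\in(0,1/2]$.
- **A common factor below two.** A tree within $1.98$ of both lower bounds always exists and can be found in polynomial time. Whether the plane permits any factor below two was also left open in [15].

## 2. The Cost–Radius Problem

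### 2.1 Model

We use the notation of [15]. An instance is a set $V\subset\mathbb Z^2$ of $n\ge2$ terminals with a root $r\in V$. Any two terminals may be joined at their Manhattan distance $d$. A spanning tree $T$ has length $L(T)$ and radius $R(T)=\max_v d_T(r,v)$. Given budgets $B$ and $D$, the decision problem asks for a tree with $L(T)\le B$ and $R(T)\le D$.

Write $M=M(V)$ for the MST length and $\Delta=\max_v d(r,v)$. These are lower bounds on the two objectives, and we measure a tree by
$$\boldsymbol\rho(T)=\bigl(L(T)/M,\ R(T)/\Delta\bigr).$$
The symbol $\preceq$ denotes coordinatewise comparison.

### 2.2 Known constructions and guarantees

Khuller, Raghavachari and Young obtain length $(1+2/\varepsilon)M$ with stretch $1+\varepsilon$ for every terminal [9]. When only the radius matters, Zhu's height partition does better [15]. For every $H>0$, it returns in polynomial time a tree $A_H$ with
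$$\boldsymbol\rho(A_H)\preceq\bigl(1+\Delta/H,\ 1+H/\Delta\bigr).\tag{1}$$
This holds in every metric. Zhu also shows that, in general metrics, no common factor below two can be guaranteed.

In the plane, the classical strip argument [7] gives a second bound:
$$M\le 8\sqrt n\,\Delta.\tag{2}$$
To see this, enclose $V$ in a square of side $2\Delta$ and divide it into $q=\lceil\sqrt n\rceil$ horizontal strips. Visit the terminals strip by strip, in alternating directions. The horizontal travel is at most $2\Delta q$, and the vertical travel is at most $(n+q)2\Delta/q$. Their sum is at most $8\sqrt n\Delta$.

### 2.3 Nearby problems

Ho et al. proved that choosing an MST of minimum diameter or radius is NP-hard in graphs [8]. Seo, Lee and Lin proved NP-hardness for geometric versions in the plane [13]. We know of no earlier polynomial inapproximability bound for those versions. Cheong and Lee study per-terminal dilation bounds, which define a different feasible set [4]. Le et al. recently improved per-terminal stretch tradeoffs in Euclidean spaces, in the regime where the stretch tends to one [11].

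Our reduction draws on three earlier ideas. D'Emidio et al. showed that shortest paths are hard to approximate in general graphs when prescribed clusters must be visited contiguously [6]. Kostitsyna and Polishchuk encoded planar satisfiability by a wire that must avoid itself [10]; see also Pilz [12] on threading a cycle through a planar formula. Our accounting by bottleneck distances is of the kind used in Steiner tree approximation [14]. The new ingredients are a recursion that reaches the exponent $1/2$ and an analysis that covers trees longer than the MST.

## 3. New Results

### 3.1 Strong NP-completeness via a gap reduction

**Theorem 1 (Cost–radius gap).** *Fix real numbers $a>0$ and $0\le b<\min\{a,1/2\}$. For instances with $n$ terminals in $[-2n,2n]^2\cap\mathbb Z^2$, it is NP-hard, under polynomial-time many-one reductions, to distinguish the following cases.*

- *Yes: some spanning tree has $\boldsymbol\rho(T)=(1,1)$.*
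- *No: every spanning tree has $L(T)>(1+n^{-a})M$ or $R(T)>n^b\Delta$.*

*Proof sketch.* We first turn a formula into a grid graph whose edges form *roads* and *links*. The formula is satisfiable exactly when some road path joins two ports without touching both ends of any link. We then enlarge the graph and insert a smaller point set into each link edge. A tree path that touches both ends of a link must now either traverse the inserted sets or force the tree to be longer than the MST.

The inserted set is a folded chain of copies of the previous level. If the formula is satisfiable, each copy can be crossed in length comparable to its width. Otherwise, unless extra wire is bought, crossing it costs about as much as its area. We choose the folds so that every level contributes about equally to the diameter in the satisfiable case. After a constant number of levels, the ratio between the two cases approaches the square root of the number of points. Appendix A gives the complete proof. ∎

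### 3.2 The threshold

**Corollary 2.** *The following hold for terminal-only trees in the Manhattan plane.*

1. *The decision problem is strongly NP-complete, even when $B=M$ and $D=\Delta$.*
2. *For fixed rational $a>0$, a tree with $\boldsymbol\rho\preceq(1+n^{-a},\,8n^{\min\{a,1/2\}})$ can be found in polynomial time. Unless P = NP, no smaller radius exponent can be achieved, even on instances that admit $\boldsymbol\rho=(1,1)$.*
3. *Every MST has radius within $8\sqrt n$ of the minimum over all MSTs. For fixed $\delta\in(0,1/2]$, approximating this minimum within $n^{1/2-\delta}$ is NP-hard.*
4. *Fix $\delta\in(0,1)$. Unless P = NP, no algorithm running in time polynomial in the input length and $1/\varepsilon$ returns, for all feasible budgets and all $\varepsilon\in(0,1)$, a tree with $L\le(1+\varepsilon)B$ and $R\le\varepsilon^{\delta-1}D$.*

*Proof.* A tree is a polynomially checkable certificate, and all numbers in Theorem 1 are polynomial in $n$. This gives (1).

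For (2), use an MST and inequality (2) when $a\ge1/2$. Otherwise use the height partition with $H=\lceil n^a\rceil\Delta$. The negative statement follows from Theorem 1.

For (3), every MST has $\Delta\le R\le M\le8\sqrt n\Delta$. Hardness follows with $a=1/2$ and $b=1/2-\delta$.

For (4), take $a=1/2$ and $b=1/2-\delta/4$. Run the algorithm within its time bound on $(B,D)=(M,\Delta)$ and $\varepsilon=1/\lceil\sqrt n\rceil$, and measure its output. For large $n$ we have $\varepsilon^{\delta-1}\le n^b$, so this distinguishes the two cases. ∎

The height partition with $H=\Delta/\varepsilon$ achieves radius factor $1+1/\varepsilon$ in the setting of part 4. Its exponent is therefore optimal among fully polynomial algorithms, unless P = NP.

### 3.3 Below two in the plane

**Theorem 3 (Planar common factor).** *Every instance in the Manhattan plane has a spanning tree with $\boldsymbol\rho(T)\preceq(1.98,1.98)$. It can be constructed from a rooted MST with $O(n)$ arithmetic operations.*

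*Proof sketch.* We run the height partition slightly below its balanced threshold and also cut every piece long enough to pay for a root edge. Each remaining piece has a center close to all its terminals, so pieces with nearby centers can share a root edge. In the plane, only 24 of these shared edges can exceed their allowance. The part of the MST next to the root covers the total deficit. Appendix B gives the complete proof. ∎

## 4. Discussion

### 4.1 What the threshold settles

Theorem 1 concerns length slack that shrinks polynomially with $n$. It does not rule out a $(1+\varepsilon,1+\varepsilon)$-approximation for each fixed $\varepsilon$. Nor does it determine the best length approximation under an exact radius budget. The proof uses the Manhattan identity (F1) of Appendix A, and we make no claim for the Euclidean norm.

### 4.2 The planar constant

We do not expect $1.98$ to be optimal, but no factor below $3/2$ is possible. Take $r=(0,0)$ and the terminals $(i,2q-i)$ for $0\le i\le q$. Then $\Delta=2q$ and $M=4q$. A tree with one root edge has $R\ge3q$, and a tree with more has $L\ge6q-2$. The best common factor thus lies in $[1.5,1.98]$, and its value remains open.

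## 5. Conclusion

The terminal-only Manhattan cost–radius problem is hard for combinatorial reasons, independently of the size of its numbers. When the length slack is inverse polynomial, the better of the height partition and an arbitrary MST already has the best radius exponent, unless P = NP. At the balanced point, planar geometry does improve on the guarantee for general metrics.

## Appendix A. Complete Proof of the Gap Theorem

### A.1 Templates

A *template* of width $\omega$ is a connected induced subgraph $G$ of the unit grid, without 4-cycles. It contains the *ports* $(0,0)$ and $(\omega,0)$, and all its other vertices lie in the open box $(0,\omega)\times(-\omega,\omega)$. In particular, each port has degree one.

A template comes with a family of vertex-disjoint paths, called *links*. Each link has at least one edge, and its interior vertices have degree two in $G$. The two ends of a link are its *feet*. Edges outside the links are *roads*. A *route* is a port-to-port path of roads that contains at most one foot of each link.

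We reduce from Planar Monotone 3-SAT, which is NP-complete [3]. Each clause has at most three literals, either all positive or all negative. The input includes a crossing-free drawing in which the variables are disjoint segments of the $x$-axis. Positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it. Vertical *legs* join each clause to its variables.

**Lemma 4.** *From such a formula one can construct, in polynomial time, a template that has a route if and only if the formula is satisfiable.*

*Proof.* By duplicating legs, assume that every clause has exactly three. Redraw the formula so that all coordinates are polynomially bounded multiples of 20.

Call the axis, and every horizontal line containing a clause, a *row*. Truncate the rows well beyond the drawing. Join consecutive rows alternately at their right and left ends, obtaining a single path.

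A *switch* is a rectangle of height 2 centered on a row, with the part of the row inside it deleted. A path along the row must use its upper or its lower side. Place a switch around each variable segment, extending 2 beyond each end. Also place a switch of width 4 at each point where a leg meets a row other than the axis, including the clause end of the leg. Each portion of a leg between consecutive switches becomes a link.

Consider a positive clause at height $y$, with legs at $x_1<x_2<x_3$ and corresponding switches $U_1,U_2,U_3$. Add three paths, specified by their corners:

- a link $(x_1,y+1),(x_1,y+2),(x_2,y+2),(x_2,y+1)$;
- a *bypass* of roads $(x_1-3,y),(x_1-3,y+3),(x_2+3,y+3),(x_2+3,y)$;
- a link $(x_2+3,y+2),(x_3,y+2),(x_3,y+1)$.

The first link joins the upper sides of $U_1$ and $U_2$. The second joins the bypass to the upper side of $U_3$. No other leg crosses the clause, so these paths meet nothing else. Use the mirror image for a negative clause. All edges not declared to be in links are roads.

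Extend the two free ends of the row path, above the top row and below the bottom row, to points $(0,Y)$ and $(0,-Y)$. Here $Y$ is larger than every other coordinate in absolute value. Rotate and translate so that these points become ports. Finally, double all coordinates and take every lattice point of the drawing as a vertex. Doubling makes the graph induced and excludes 4-cycles. We keep the original orientation in what follows.

A port-to-port road path uses exactly one side of each switch, except that it may use a bypass in place of the corresponding $U_1$ and $U_2$.

Suppose there is a route. Declare a variable true when the route uses the lower side of its switch. In a positive clause, the route must use the lower side of some $U_i$. Otherwise it uses the upper side of $U_3$, so it avoids the bypass, and so it uses both feet of the link joining $U_1$ and $U_2$. Following leg $i$ downward, each link forces the lower side of the next switch. Hence that variable is true. Symmetrically, every negative clause contains a false variable.

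Conversely, take a satisfying assignment. For a true variable, use the lower side of its switch and of all intermediate switches on its legs. For a false variable, use the upper sides. In a positive clause, choose a leg $i$ leading to a true variable. For $i=1,2,3$, respectively, use

$$(\text{lower},\text{upper},\text{upper}),\qquad(\text{upper},\text{lower},\text{upper}),\qquad(\text{bypass},\text{lower}).$$

Treat negative clauses symmetrically. No link has both feet on the resulting path. ∎

We need one more template. The *serpentine* $Z_k$ is the grid path with corners
$$(0,0),(1,0),(1,k),(3,k),(3,0),(5,0),\dots,(4k-1,0),(4k,0),$$
regarded as a single link. It has width $4k$, exactly $2k^2+4k$ edges, and at most $7k^2$ vertices.

If two of its vertices differ by $\xi$ in $x$-coordinate, at most $\xi+k(\xi+1)$ edges lie between them. So its vertices $v_0,v_1,\dots$ satisfy
$$|i-i'|\le3k\,d(v_i,v_{i'}).\tag{3}$$

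### A.2 Substitution

A *module* of width $w$ is a set $Q$ of integer points in $[0,w]\times[-w,w]$ that contains the *ports* $(0,0)$ and $(w,0)$.

Given a template $G$ of width $\omega$, form $G[Q]$ as follows. Scale $G$ by $9w$ and keep its vertices. On each scaled link edge, place a translated copy of $Q$, rotated by a right angle if necessary, with its ports on the edge at distance $4w$ from the two ends. Every point of the copy is within $3w/2$ of the midpoint of the edge. Hence $G[Q]$ is a module of width $9w\omega$.

We use the following terms.

- A *cell* is a copy together with the two ends of its edge.
- A *connector* joins one of those ends to the nearer port of the copy. It has length $4w$.
- A *block* is the union of the cells of one link, or a single scaled vertex on no link.
- The *site* of a point in a copy is the midpoint of its edge. A scaled vertex is its own site.

The distance between two points differs from the distance between their sites by at most $3w$. Three geometric facts follow.

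**(F1)** If $vp$ is a connector, with $p$ the port, and $q$ is in the same copy as $p$, then $d(v,q)=4w+d(p,q)$.

This holds because $Q$ lies in the strip $0\le x\le w$.

**(F2)** Points with different sites are at distance at least $4w$. Points in a common block are joined, within that block, by steps of length at most $4w$.

Distances between sites are multiples of $9w/2$. Two sites at distance $9w/2$ are an edge midpoint and an end of that edge, so (F1) applies. Sites farther apart give distance at least $6w$. For the second statement, use the connectors and the fact that each copy has diameter at most $3w$.

**(F3)** Points in different blocks are at distance at least $10w$, unless they are the ends of a scaled road, which has length $9w$.

Sites at distance $9w/2$ belong to one block. Sites at distance $9w$ are either two vertices or two midpoints. In the first case the vertices are adjacent, because $G$ is induced. In the second case the two edges share an end, because $G$ has no 4-cycle, and so they belong to one link. All other pairs of distinct sites give distance at least $27w/2-3w>10w$.

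**Lemma 5 (MSTs under substitution).** *Let $T_Q$ be an MST of $Q$ with diameter at most $\theta$ and port-to-port distance at most $\pi$. Let $F$ be a spanning tree of $G$ containing all link edges. Then the scaled roads of $F$, all connectors, and the copies of $T_Q$ form an MST of $G[Q]$. Its diameter is at most $|V(G)|(9w+\pi)+2\theta$.*

*Proof.* These edges form a spanning tree in which every copy and every block induces a subtree. It is an MST if, for all $p,q$, no edge on the tree path from $p$ to $q$ is longer than $d(p,q)$.

Within a copy, this holds because $T_Q$ is an MST. For other pairs within a block, the path has edges of length at most $4w\le d(p,q)$, by (F2). For pairs in different blocks, every edge has length at most $9w\le d(p,q)$, by (F3).

A tree path spends at most $\theta$ in each copy containing one of its ends. Apart from this, each edge of $F$ contributes at most $9w+\pi$. ∎

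### A.3 The excess of a walk

For a finite set $X$, let $u_X(p,q)$ be the least $\tau$ such that $p$ and $q$ are joined in $X$ by steps of length at most $\tau$. For nonempty $Y\subseteq X$, let $c_\tau(Y)$ count the classes of the equivalence relation $u_X\le\tau$ that meet $Y$. Put
$$\mu_X(Y)=\int_0^\infty\bigl(c_\tau(Y)-1\bigr)\,d\tau .$$
Kruskal's algorithm shows that $\mu_X(X)=M(X)$. Directly from the definition,
$$\mu_X(Y\cup\{p\})=\mu_X(Y)+\min_{y\in Y}u_X(y,p).\tag{4}$$
Thus $\mu_X(Y)$ is nondecreasing in $Y$. It is nonincreasing in $X$, since adding points can only merge classes.

A *walk* is any finite sequence $P=(p_0,\dots,p_m)$ of points of $X$. The *excess* of its $i$th step is
$$d(p_{i-1},p_i)-\min_{l<i}u_X(p_l,p_i)\ \ge 0 .$$
By (4), the total excess is
$$\operatorname{ex}(P)=\operatorname{len}(P)-\mu_X(\{p_0,\dots,p_m\}).$$

Fix $\lambda>0$ and define
$$\Phi(P)=\operatorname{len}(P)+\lambda\operatorname{ex}(P).$$
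This quantity is invariant under reversal. Passing to a contiguous subwalk cannot increase the excess of any step. Therefore $\Phi(P)$ is at least the sum of $\Phi$ over any family of step-disjoint contiguous subwalks, plus $\lambda$ times the excess of the remaining steps. We call this *superadditivity*.

For a module $Q$, let $\Phi^*(Q)$ be the infimum of $\Phi$ over port-to-port walks, taking $X=Q$.

**Lemma 6 (From walks to trees).** *Every spanning tree $T$ of a module $Q$, rooted at $(0,0)$, satisfies*
$$R(T)+\lambda\bigl(L(T)-M(Q)\bigr)\ge\Phi^*(Q).$$

*Proof.* Let $P$ be the tree path between the ports. Starting with its vertex set, add the other points one at a time, each after its parent. By (4), each addition raises $\mu_Q$ by at most the length of the parent edge. Hence
$$M(Q)\le\mu_Q(V(P))+L(T)-\operatorname{len}(P)=L(T)-\operatorname{ex}(P).$$
Also $R(T)\ge\operatorname{len}(P)$. ∎

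In the next two lemmas, $Q$ is a module of width $w$ with $\Phi^*(Q)\ge A>0$, and excess is computed in $X=G[Q]$.

**Lemma 7 (Crossing a link).** *Let $v_0,\dots,v_m$ be a link of $G$ with $|i-i'|\le\kappa\,d(v_i,v_{i'})$ for all $i,i'$, measured before scaling, where $\kappa\ge1$. Suppose $\lambda\ge\kappa A/w$. Then every walk between the two feet that stays in the block of this link has $\Phi\ge mA$.*

*Proof.* Give the scaled vertex $v_i$ position $i$. Give the points of the copy between $v_{i-1}$ and $v_i$ position $i-\frac12$, and call their cell *cell $i$*. We may assume that the walk runs from position $0$ to position $m$.

A step whose endpoints have positions $\alpha\le\alpha'$ *covers* cell $i$ if $\alpha<i$ and $\alpha'>i-1$. Call a step a *jump* if no cell contains both its endpoints. A step within cell $i$ covers no other cell.

*Cells covered by jumps.* The sites of a jump are at distance $9w\delta$ for some $\delta\ge1$. By (F2), its excess is at least
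$$9w\delta-3w-4w\ge2\delta w.$$
The number of cells it covers is
$$\lceil\alpha'\rceil-\lfloor\alpha\rfloor\le\kappa(\delta+1)\le2\kappa\delta .$$
So $\lambda$ times its excess is at least $A$ for each cell it covers.

*The other cells.* Suppose no jump covers cell $i$. Take the first point of the walk with position at least $i$, and the last earlier point with position at most $i-1$. Every step between them covers cell $i$. These steps are therefore not jumps, and they lie in cell $i$. They form a subwalk
$$P_i=(v_{i-1},q_1,\dots,q_l,v_i),$$
where $q_1,\dots,q_l$ belong to the copy. The subwalks obtained for different cells are step-disjoint.

If $l=0$, the excess of $P_i$ is at least $9w-4w$, so $\Phi(P_i)\ge5\lambda w\ge A$.

If $l\ge1$, replace $v_{i-1}$ and $v_i$ by their nearer ports. This gives a port-to-port walk $P'$ in the copy $Q'$. By (F1), $\operatorname{len}(P_i)=\operatorname{len}(P')+8w$. By (4), (F2) and monotonicity,
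$$\mu_X(V(P_i))\le\mu_X(\{q_1,\dots,q_l\})+8w\le\mu_{Q'}(V(P'))+8w .$$
So the excess of $P_i$ in $X$ is at least the excess of $P'$ in $Q'$. Hence $\Phi(P_i)\ge\Phi^*(Q)\ge A$.

Every cell thus accounts for at least $A$, and superadditivity completes the proof. ∎

**Lemma 8 (Templates without a route).** *If $G$ has $N$ vertices and no route, and $\lambda\ge NA/w$, then $\Phi^*(G[Q])\ge A$.*

*Proof.* Let $P$ be a port-to-port walk. If some step has excess at least $w$, then $\Phi(P)\ge\lambda w\ge A$. Assume that no step does.

Since $G$ is connected, $u_X\le9w$ for all pairs. By (F3), every step between blocks is then a scaled road. No such step enters a previously visited block, since its excess would be at least $9w-4w$.

Each visited block is therefore visited in one contiguous subwalk. For the block of a link, this subwalk begins and ends at feet, because neither a road nor a port meets the interior of a link.

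If every such subwalk began and ended at the same foot, the steps between blocks would form a route. Hence one of them joins the two feet of a link. Lemma 7 with $\kappa=N$, followed by superadditivity, gives $\Phi(P)\ge A$. ∎

### A.4 The reduction

Choose a rational $\gamma=\gamma_1/\gamma_2$, with $\gamma_1,\gamma_2$ positive integers, such that $b<\gamma<\min\{a,1/2\}$. Choose an integer $j\ge2$ so large that $\eta=1/(2^j-1)$ satisfies
$$\gamma(1-2\eta)>b,\qquad\gamma(1+\eta)<a,\qquad\gamma(2+\eta)<1.\tag{5}$$
These constants depend only on $a$ and $b$.

Let $G$ be the template of Lemma 4, with $N\ge3$ vertices and width $\omega\le N$. Put
$$C=1000N^2,\qquad c=C^j,\qquad k=(40c^3)^{\gamma_1},$$
$$k_i=k^{2^{j-i}},\qquad K_i=k_1\cdots k_i\quad(1\le i\le j),\qquad K_0=1,\qquad K=K_j=k^{2^j-1}.$$
The exponents are chosen so that
$$k_i^2K_{i-1}=kK\qquad(1\le i\le j).\tag{6}$$

Starting from $Q_0=\{(0,0),(1,0)\}$, define
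$$S_i=Z_{k_i}[Q_{i-1}],\qquad Q_i=G[S_i].$$
Let $w_i'$ and $w_i$ be the widths of $S_i$ and $Q_i$. Then $w_i'=36k_iw_{i-1}$ and $w_i=9\omega w_i'$. Also $|S_i|\le14k_i^2|Q_{i-1}|$ and $|Q_i|\le2N|S_i|$. Induction gives
$$K_i\le w_i'\le w_i\le C^iK_i,\qquad|Q_j|\le cK^2.\tag{7}$$

It remains to fix $\Delta$ and the number of terminals. Put
$$n=K^{1/\gamma},\qquad E=2ckK,\qquad g=\lceil n/E\rceil .$$
Here $n$ is an integer, $K=n^\gamma$ and $k=n^{\gamma\eta}$. By (5), both $|Q_j|$ and $E$ are at most $kK^2<n$. Hence $n\le gE\le2n$.

Scale $Q_j$ by $g$ and take the origin as the root. Add a *tail* of $n-|Q_j|$ distinct integer points $(x,0)$ with $-gE\le x<0$, including $(-gE,0)$. This is the instance $V$. It has $n$ terminals in $[-2n,2n]^2$ and is constructed in time polynomial in $N$.

From now on, measure lengths in units of $g$. Every point of $Q_j$ is within $2cK\le E$ of the root, so $\Delta=E$.

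**Lemma 9 (Removing the tail).** *For every spanning tree $T$ of $V$, there is a spanning tree $T'$ of $Q_j$ with $L(T')\le L(T)-E$ and $R(T')\le R(T)$. Moreover, $M=M(Q_j)+E$.*

*Proof.* Map all tail points to the root. Since $Q_j$ lies in $x\ge0$, the length of each edge equals the length of its image plus the length of its projection onto the negative $x$-axis. Along the tree path from the far end of the tail to the root, these projections total at least $E$.

The images form a connected graph on $Q_j$ with total length at most $L(T)-E$ and root distances at most $R(T)$. Let $T'$ be a shortest-path tree of this graph.

This also proves $M\ge M(Q_j)+E$. Equality follows by adding the tail, as a path, to an MST of $Q_j$. ∎

### A.5 Forward implication

Suppose the formula is satisfiable. A route of $G$ meets each link in at most one vertex, so the route and the links together form a forest. Extend this forest to a spanning tree $F$ of $G$.

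We claim that $Q_i$ has an MST with port-to-port distance at most $Nw_i$ and diameter at most $C^ikK$. This is clear for $i=0$.

Assume it for $i-1$. By Lemma 5, (6) and (7), $S_i$ has an MST of diameter at most
$$7k_i^2(9+N)w_{i-1}+2C^{i-1}kK\ \le\ \theta:=72N\,C^{i-1}kK .$$
Its port-to-port distance, and hence also $w_i'$, is at most $\theta$.

Apply Lemma 5 again, now to $G$ and $F$. We obtain an MST of $Q_i$ with diameter at most
$$N(9\theta+\theta)+2\theta\le12N\theta\le C^ikK.$$
Its port-to-port path is the scaled route, of length at most $9w_i'N\le Nw_i$. This proves the claim.

Thus $Q_j$ has an MST of diameter at most $ckK\le E$. Adding the tail as a path gives a tree of length $M$ and radius $E=\Delta$. This is the Yes case.

### A.6 Reverse implication

Suppose the formula is unsatisfiable, and set $\lambda=NK$. We claim that $\Phi^*(Q_i)\ge K_i^2$. For $i=0$, every port-to-port walk has length at least one.

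Assume the claim for $i-1$. Apply Lemma 7 to the serpentine, with $A=K_{i-1}^2$ and, by (3), $\kappa=3k_i$. Its hypothesis holds because $\kappa A/w_{i-1}\le3K_i\le\lambda$. The module $S_i$ is a single block, so
$$\Phi^*(S_i)\ge k_i^2K_{i-1}^2=K_i^2.$$
Next, $NK_i^2/w_i'\le NK_i\le\lambda$. Since $G$ has no route, Lemma 8 gives $\Phi^*(Q_i)\ge K_i^2$. This proves the claim.

By Lemmas 6 and 9, every spanning tree $T$ of $V$ satisfies
$$R(T)+NK\bigl(L(T)-M\bigr)\ge K^2.\tag{8}$$
By (2), (7) and Lemma 9,
$$M\le8\sqrt{cK^2}\cdot2cK+2ckK\le18c^2K^2 .$$

One of the two terms on the left of (8) is at least $K^2/2$. If it is the first, then (5) gives
$$\frac{R(T)}{\Delta}\ge\frac{K}{4ck}\ge\frac K{k^2}=n^{\gamma(1-2\eta)}>n^b .$$
If it is the second, then (5) gives
$$\frac{L(T)-M}{M}\ge\frac1{36Nc^2K}\ge\frac1{kK}=n^{-\gamma(1+\eta)}>n^{-a}.$$
This is the No case, and Theorem 1 follows. ∎

## Appendix B. Complete Proof of the Planar Guarantee

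The construction modifies Zhu's height partition [15] by adding a length test and letting pieces share root edges. Pruning an MST by accumulated length, followed by local connections to net points, also appears in [11].

Scale so that $\Delta=1$, and put $H=0.98$. In the coordinates $(x+y,x-y)$, centered at the root, $d$ is the maximum norm and all terminals lie in $[-1,1]^2$. Root an MST at $r$. If its radius is at most $1+H$, return it. Assume otherwise.

### B.1 The partition

Process the vertices in postorder. At $v$, let $W_v$ and $h_v$ be the length and height of the subtree of retained edges below $v$. For $v\ne r$, let $e_v$ be the length of its parent edge, and define its *credit* by
$$f_v=e_v+H(e_v+W_v).$$
Cut the parent edge if $e_v+h_v>H$ or $f_v\ge1$. Otherwise retain it.

Every resulting component has height at most $H$. Call the components not containing $r$ *pieces*, and name each by its top vertex. A piece is *heavy* if $f_v\ge1$, and *light* otherwise.

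A light piece was cut by the height test, so $f_v\ge H(e_v+h_v)>H^2$. Define the *allowance* $\beta_v$ to be $1$ for a heavy piece and $H^2$ for a light one. In both cases $f_v\ge\beta_v$.

We will attach each piece $v$ by one edge, of length $\ell_v$. Since $M=W_r+\sum_v(e_v+W_v)$, with the sum over pieces, the resulting tree $T$ satisfies
$$(1+H)M-L(T)=HW_r+\sum_v(f_v-\ell_v).\tag{9}$$

### B.2 A surplus next to the root

Choose a piece $z$ that contains a terminal of MST depth greater than $1+H$, such that no piece above it contains one. Restore the parent edges of all pieces strictly above $z$. Their terminals keep their MST depths, which are at most $1+H$. Call all other pieces, including $z$, *active*.

Let $X$ be the total length of the root component and the restored pieces, including the restored edges. Together they contribute exactly $HX$ to (9). They contain the MST path from $r$ to the parent of $z$, so
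$$X+e_z+h_z>1+H.$$

We claim that $HX+f_z\ge\beta_z+H^2$. This is immediate if $X\ge H$. If $X<H$, then $h_z\le H$ gives $e_z>1-H$, and hence
$$HX+f_z\ge e_z+H(X+e_z+h_z)>(1-H)+H(1+H)=1+H^2 .$$
Substituting in (9), we obtain
$$(1+H)M-L(T)\ge H^2+\sum_{v\text{ active}}(\beta_v-\ell_v).\tag{10}$$

### B.3 Centers of light pieces

**Lemma 10.** *Every light piece has a vertex, called its center, within tree distance $0.69$ of all vertices of the piece.*

*Proof.* A light piece $v$ has $W_v<1/H$. If $W_v<1/3$, take its top. Otherwise take a lowest vertex $p$ of the piece with $W_p\ge1/3$.

A path from $p$ to a vertex not below $p$ uses no edge below $p$. Its length is therefore less than $1/H-1/3<0.69$.

If $q$ is a child of $p$ in the piece, then $W_q<1/3$. Also $f_q<1$, because its parent edge was retained. Thus
$$(1+H)(e_q+W_q)=f_q+W_q<4/3,$$
and so $e_q+W_q<0.69$. This covers the vertices below $p$. ∎

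### B.4 Attachment and accounting

Attach the top of each active heavy piece directly to $r$. Then $\ell_v\le1=\beta_v$, and its terminals have depth at most $1+H$.

Partition $[-1,1]^2$ into a $7\times7$ array of squares of side $2/7$. Attach the active light pieces through their centers, as follows.

- A center in one of the 25 interior squares is joined directly to $r$. Here $\ell_v\le5/7<H^2$.
- In each of the 24 boundary squares that contains centers, choose one center and join it to $r$. Here $\ell_v\le1$.
- Join every other center in a boundary square to the chosen center of that square. Here $\ell_v\le2/7<H^2$.

The result is a spanning tree. By Lemma 10, the terminals of active light pieces have depth at most $1+2/7+0.69<1.98$. Hence $R(T)\le1.98$.

At most 24 terms of the sum in (10) are negative, and each is at least $H^2-1$. Therefore
$$1.98\,M-L(T)\ge H^2-24(1-H^2)=25\cdot0.9604-24>0 .$$

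The partition, the choice of $z$, the centers and the attachments each take a constant number of passes over the tree. This proves Theorem 3. ∎
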